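# The Error Floor of Dual Iterative Hard Thresholding: From Sparse Saddle Points to Null Space Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual iterative hard thresholding (DIHT) solves sparsity-constrained learning problems without a restricted isometry assumption, provided a sparse saddle point exists. We determine how accurate this approach can become when the samples, loss, regularization and step sizes are all chosen freely. Suppose that the dimension $d$, sample size $N$ and sparsity $k$ satisfy $d^\gamma\le k$ and $k\ln d\lesssim N\le d^{1-\gamma}$ for a fixed $\gamma>0$. For every design, some $k$-sparse unit signal lies at distance $\Omega(\sqrt{k\ln d/N})$ from every possible DIHT iterate and saddle-point solution, even without noise. On Gaussian designs the first iterate attains this order. Further dual iterations therefore gain at most a constant factor in the worst case, whereas primal hard thresholding converges to the signal from the same first iterate. The main tool is a localized form of the Garnaev–Gluskin lower bound. For randomly placed two-level signals, we show that the optimal error is $\Theta(\sqrt{k/N})$ when $d$ is polynomial in $N/k$.

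**Key words.** Sparse duality, iterative hard thresholding, lower bounds, Gelfand widths.

## 1 Introduction

Let $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$ be a design, and let $l_i$ be convex losses that depend on labels $y_i$. Liu et al. (2017) study the problem

$$\min_{\|w\|_0\le k}P(w):=\frac1N\sum_{i=1}^N l_i(w^\top x_i)+\frac\lambda2\|w\|^2 \tag{1.1}$$

through the Lagrangian and dual function

$$L(w,\alpha)=\frac1N\sum_{i=1}^N\big(\alpha_iw^\top x_i-l_i^*(\alpha_i)\big)+\frac\lambda2\|w\|^2,\qquad D(\alpha)=\min_{\|w\|_0\le k}L(w,\alpha).$$

They characterize the sparse saddle points of $L$, at which the gap $\epsilon_{PD}(w,\alpha)=P(w)-D(\alpha)$ vanishes. They maximize $D$ by a super-gradient method, DIHT, and by its stochastic version, SDIHT. Under a margin condition, both methods converge to the minimizer $\bar w$ of (1.1) with no restricted isometry property (RIP).

These guarantees measure progress toward $\bar w$. The RIP guarantees for primal iterative hard thresholding (IHT) also give exact recovery of the signal $w^*$ behind noiseless labels $y=X^\top w^*$. We ask whether a better loss, design or dual solver could give the dual approach the same property.

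Every iterate of DIHT or SDIHT, and the primal part of every sparse saddle point, has the form

$$w=\mathrm H_k(v),\qquad v=-\frac{1}{\lambda N}X\alpha . \tag{1.2}$$

We show that this form alone imposes an error floor, even if $\alpha$ is chosen with full knowledge of $w^*$.

**Overview of our contribution.**

- *The floor of a design.* For every $X$, one null space parameter determines the floor up to absolute constants (Theorem 1). Any sparse estimator that beats the floor must have a large primal-dual gap.
- *The best possible design.* We bound this parameter from below for all designs (Theorem 2). The bound is sharp, including its logarithm, whenever $k\ge(d/N)^\gamma$ for a fixed $\gamma>0$.
- *Consequences for DIHT.* In the polynomial regime, the first iterate is already optimal in order (Theorem 3). Randomly placed signals also meet a floor, although a hashing design can remove its logarithm (Theorem 4).

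**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $v_F$ for $v$ with its entries outside $F$ set to zero. The operator $\mathrm H_k$ retains $k$ entries of largest magnitude, and our bounds hold however ties are broken. The span of the samples is $\mathcal V$, so $\mathcal V^\perp=\ker X^\top$. From here on, $k$ bounds the sparsity of the signal and $k'$ is the level used in (1.1), in $D$ and in (1.2). We have not optimized numerical constants.

**Organization.** Section 2 discusses earlier work. Section 3 develops the approximation theory of (1.2), and Section 4 applies it to DIHT. Section 5 concludes. Appendix A contains the proofs.

## 2 Related Work

Yuan et al. (2020) extend sparse duality to cover approximate solutions. Pilanci et al. (2015) study the closely related Boolean relaxation. Their sufficient sample size for exactness on Gaussian designs contains a term of order $\|w^*\|^2\ln d/(w^*_{\min})^2$, where $w^*_{\min}$ is the smallest nonzero magnitude. This already suggests that the signal acts as noise. Liu, Lodi and Shafiee (2026) give linearly convergent solvers for such relaxations, and Lin et al. (2026) study computational barriers caused by ill conditioning. Our obstruction applies to all designs and does not depend on running time.

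Warmuth and Vishwanathan (2005) prove lower bounds for predictors in the span of the samples. Thresholding leaves that span, and the type of thresholding matters. Under the null space property, every $k$-sparse signal is exactly a *soft*-thresholded element of $\mathcal V$ (see Lai and Yin, 2013).

Our problem reduces to finding $h\in\mathcal V^\perp$ with large $\|\mathrm H_k(h)\|/\|h\|_1$. Without $\mathrm H_k$, Kashin (1977) and Garnaev and Gluskin (1984) showed that the optimal order is $\min\{1,\sqrt{\ln(ed/N)/N}\}$. Their result does not place this mass on only $k$ coordinates.

The closest published bounds we know for the localized problem are the rank bound of Alon (2009) and the $\ell_1/\ell_1$ recovery bound of Nelson et al. (2014). When $d$ is polynomial in $N$ and $k\le N/\ln^2d$, these give order $N^{-1/2}$. Theorem 2 supplies the missing logarithm when $k$ and $d/N$ are powers of $d$.

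Our proof repeatedly applies a weighted version of Gluskin's projector argument, which Nelson et al. also use. Moving within a kernel while freezing coordinates is a device from discrepancy theory (Beck and Fiala, 1981). We combine it with an entropy potential and a choice of step length among many scales.

## 3 An Approximation Theory for Sparse Duality

Two quantities describe what (1.2) can represent.

**Definition 1 (Error Floor and Localized Width).** For a design $X$, let

$$E_k(X)=\sup_{\|w^*\|_0\le k,\ \|w^*\|=1}\ \inf_{v\in\mathcal V}\|\mathrm H_k(v)-w^*\|,\qquad \omega_k(X)=\max_{h\in\mathcal V^\perp,\ \|h\|_1\le1}\|\mathrm H_k(h)\|.$$

The first theorem shows that the width determines the floor.

**Theorem 1 (Error Floor Theorem).** *Let $2\le k\le N<d$, let $X$ be any design, and put $\rho=\min\{1,\sqrt k\,\omega_k(X)\}$. There is a $k$-sparse unit vector $w^*$, depending only on $X$ and $k$, with the following properties.*

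*(a) For every $k'\ge1$ and every $v\in\mathcal V$, we have $\|\mathrm H_{k'}(v)-w^*\|\ge\rho/49$.*

*(b) For all convex losses, all $\lambda>0$ and $k'\ge 1$, every $k'$-sparse $w$ and every dual feasible $\alpha$,*

$$\|w-w^*\|^2+\frac2\lambda\,\epsilon_{PD}(w,\alpha)\ge\Big(\frac{\rho}{49}\Big)^2 .$$

*Moreover, $\rho/49\le E_k(X)\le3\rho$.*

*Proof.* See Appendix A.1. ∎

**Remark 1.** The labels do not enter these bounds. The loss, $\lambda$ and $k'$ may all be selected after seeing $w^*$.

**Remark 2.** Refitting on the selected support leaves the class (1.2) and can evade part (a). Part (b) still applies: an estimator well below the floor cannot be certified by a zero gap.

The next theorem is our main technical result.

**Theorem 2 (Localized Width Theorem).** *Let $1\le k\le N\le d/2$ and $M=\min\{k,d/N\}$. Every design satisfies*

$$\omega_k(X)^2\ge\frac{\ln(eM)}{3200\,N}.$$

*Proof.* See Appendix A.2. ∎

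**Remark 3.** A spike of height $t$ can be completed to a kernel vector at an $\ell_1$ cost of order $t\sqrt N$. The proof makes many spikes share the same $\ell_1$ mass by reweighting it. Each spike consumes $O(Nt^2)$ of an entropy budget of order $\ln(d/N)$. The mass grows only when entries change sign. Among roughly $\ln k$ scales for $t$, there is always one at which this growth is $O(Nt^2/\ln k)$.

The Kashin–Garnaev–Gluskin theorem provides a design with $\|h\|\le C\sqrt{\ln(ed/N)/N}\,\|h\|_1$ for all $h\in\mathcal V^\perp$ (Foucart et al., 2010, Theorem 1.1). Combining it with Theorems 1 and 2 gives the minimax floor.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for $2\le k\le N\le d/2$,*

$$c\min\Big\{1,\sqrt{\tfrac{k\ln(eM)}N}\Big\}\le\inf_XE_k(X)\le C\min\Big\{1,\sqrt{\tfrac{k\ln(ed/N)}N}\Big\}.$$

*If $k\ge(d/N)^\gamma$ with $0<\gamma\le1$, the two sides agree up to a factor $O(\gamma^{-1/2})$.*

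**Remark 4.** Some condition on $k$ is necessary. For $d$ polynomial in $N$, Reed–Solomon designs have $\omega_1^2=O(1/N)$ (Nelson et al., 2014, §2), and hence $\omega_k^2=O(k/N)$. In that regime, $M$ cannot be replaced by $d/N$ when $k=o(\ln(d/N))$.

## 4 Limits of Dual Iterative Hard Thresholding

### 4.1 Worst-case signals

DIHT starts from $w^{(0)}=0$ and $\alpha^{(0)}=0$. It takes a projected step along the super-gradient with entries $(x_i^\top w-(l_i^*)'(\alpha_i))/N$, and then applies (1.2).

For the squared loss $l_i(u)=(y_i-u)^2$, we have $l_i^*(a)=a^2/4+y_ia$. An initial step size of $\lambda N$ therefore gives $\alpha^{(1)}=-\lambda y$ and, with $k'=k$,

$$w^{(1)}=\mathrm H_k(Xy/N). \tag{4.1}$$

This is also the first iterate of unregularized primal IHT, $w\mapsto\mathrm H_k\big(w+X(y-X^\top w)/N\big)$, started at zero.

**Theorem 3 (Optimality of the First Iterate).** *There are absolute constants $c,C>0$ for which the following holds. Let $\gamma>0$, $k\ge\max\{2,d^\gamma\}$ and $Ck\ln d\le N\le\min\{d/2,d^{1-\gamma}\}$. Put $\varepsilon=\sqrt{k\ln d/N}$.*

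*(a) **Lower bound.** For every design there is a $k$-sparse unit signal at distance at least $c\sqrt\gamma\,\varepsilon$ from every DIHT iterate, every SDIHT iterate and the primal part of every sparse saddle point. This holds for all losses, labels and tuning parameters.*

*(b) **Attainment.** Let $X$ have independent standard Gaussian entries. With probability at least $1-1/d$, for all $k$-sparse unit $w^*$ and $y=X^\top w^*$, the iterate (4.1) has error at most $C\varepsilon$. On the same event, the $t$-th primal IHT iterate has error at most $2^{-t}$.*

*(c) **Failure of strong duality.** On that event, take the signal from (a), noiseless labels, the squared loss, $k'=k$ and $0<\lambda\le c^2\gamma\varepsilon^2/2$. Then*

$$P(\bar w)-\max_\alpha D(\alpha)\ge\tfrac12c^2\gamma\varepsilon^2\,P(\bar w)>0 .$$

*Proof.* See Appendix A.3. ∎

**Remark 5.** Part (b) is the standard analysis of IHT (Blumensath and Davies, 2009). We include it because it shows that (a) is sharp.

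**Remark 6.** The theorem is consistent with the convergence results of Liu et al. Their margin condition implies that $\bar w$ has the form (1.2). For the signal in (a), that condition can therefore hold only when $\bar w$ is itself inaccurate.

### 4.2 Randomly placed signals

The signal in Theorem 3 is adapted to the design. We now fix a $k$-sparse unit vector $z$ and form $w^*$ by applying a uniformly random permutation and independent uniform signs to its entries.

**Theorem 4 (Random Signal Theorem).**

*(a) **Lower bound.** Let $k\le N$, $\delta\in(0,1)$, $d\ge4N/\delta$ and $\tau=\frac18\sqrt{\delta/N}$. For every design, with probability at least $1-\delta$, all $v\in\mathcal V$ and all $k'$ satisfy*

$$\|\mathrm H_{k'}(v)-w^*\|^2\ge\sum_{j:\,|z_j|\le\tau}z_j^2 .$$

*(b) **Construction.** Let $N\ge16k$ and $d\le(N/k)^a$, where $a\ge1$. There is a design, independent of $z$, for which, with probability at least $1-6/k^2$, some $v\in\mathcal V$ satisfies*

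$$\|\mathrm H_k(v)-w^*\|\le204\,a\,k\|z\|_\infty/\sqrt N .$$

*Proof.* See Appendix A.4. ∎

**Remark 7.** Let $z$ have $\lfloor k/2\rfloor$ entries equal to $\tau$ and $\lceil k/2\rceil$ equal larger entries. Then $\|z\|_\infty\le\sqrt{2/k}$. For fixed $a$ and $\delta$, both parts give error of order $\sqrt{k/N}$. Thus the floor persists for most placements of this signal, but the best design removes the logarithm.

## 5 Conclusion

Recovering a primal vector by hard thresholding a combination of the samples has an unavoidable cost in accuracy. In the polynomial regime, the optimal worst-case relative error is $\Theta(\sqrt{k\ln d/N})$, and one DIHT step on a Gaussian design attains it. Exact recovery of all sparse signals requires a different primal-dual link or a subsequent primal correction.

Our bounds concern parameter error and the duality gap, and they do not exclude support recovery. Theorem 1 characterizes the floor for every $2\le k\le N$. We have not determined its exact minimax order when $\ln k=o(\ln(d/N))$.

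## A Technical Proofs

### A.1 Proof of Theorem 1

We begin with a standard fact.

**Lemma 1.** *Let $z$ be $k$-sparse and $G=\mathrm{supp}(z)\cup\mathrm{supp}(\mathrm H_k(v))$. Then*

$$\|\mathrm H_k(v)-z\|\le2\|(v-z)_G\|\le2\sqrt{2k}\,\|v-z\|_\infty .$$

*Proof.* We have $\|\mathrm H_k(v)-v\|\le\|z-v\|$, and the two differences agree outside $G$. Hence $\|\mathrm H_k(v)-v_G\|\le\|z-v_G\|$. Now use the triangle inequality and $|G|\le2k$. ∎

*Proof of Theorem 1.* **Upper bound.** By norm duality, every $k$-sparse unit $w^*$ satisfies

$$\min_{v\in\mathcal V}\|v-w^*\|_\infty=\max_{h\in\mathcal V^\perp,\ \|h\|_1\le1}\langle h,w^*\rangle\le\omega_k .$$

Lemma 1 gives $E_k\le3\sqrt k\,\omega_k$, and the choice $v=0$ gives $E_k\le1$.

**Reduction of (a) and (b).** For $k'$-sparse $w$ and $v\in\mathcal V$, put

$$\Delta(w,v)=\|w-v\|^2-\|\mathrm H_{k'}(v)-v\|^2 .$$

This vanishes at $w=\mathrm H_{k'}(v)$. For $v=-X\alpha/(\lambda N)$, the Lagrangian is $\frac\lambda2\|w-v\|^2$ plus terms independent of $w$. Since $P(w)\ge L(w,\alpha)$, we get $\epsilon_{PD}(w,\alpha)\ge\frac\lambda2\Delta(w,v)$. It therefore suffices to find $w^*$ such that, for all $k'$, $w$ and $v$,

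$$\|w-w^*\|^2+\Delta(w,v)\ge(\rho/49)^2. \tag{A.1}$$

**The signal.** Let $s=\lfloor k/2\rfloor\ge k/3$ and $r=\min\{1,\sqrt s\,\omega_s\}$. Since $\omega_s^2\ge(s/k)\omega_k^2$, we have $r\ge\rho/3>0$.

Take a maximizer $h$ for $\omega_s$, and let $S$ index its $s$ largest entries. Rescale so that $\|h_S\|=1$. Then $\|h\|_1\le\sqrt s/r$, and

$$\|h_{S^c}\|^2\le\frac{\|h_S\|_1}{s}\|h_{S^c}\|_1\le\frac{\|h\|_1^2}{4s}\le\frac1{4r^2}.$$

In particular, $\|h\|\le3/(2r)$.

Choose a set $T$ of $s$ indices disjoint from $S$, and signs $\sigma_j\in\{\pm1\}$ with $\sigma_jh_j\ge0$. Define

$$\eta=\frac r{16},\qquad z=h_S+\frac{2\eta}{\sqrt s}\sum_{j\in T}\sigma_je_j .$$

Then $z$ is $k$-sparse, $\langle h,z\rangle\ge1$ and $\|z\|^2\le65/64$.

**The estimate.** Suppose that $\|w-z\|^2+\Delta(w,v)<\eta^2$, and let $F=\mathrm{supp}(w)$. We can write

$$\Delta(w,v)=\|w-v_F\|^2+\Gamma,\qquad\Gamma=\|\mathrm H_{k'}(v)\|^2-\|v_F\|^2\ge0 .$$

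Thus $\|v_F-z\|\le\sqrt2\,\eta$ and $\Gamma\le\eta^2$.

Each index in $T\setminus F$ contributes $4\eta^2/s$ to $\|w-z\|^2$. Hence $T'=T\cap F$ has at least $3s/4$ elements. Also, $\|v_{T'}\|\le(2+\sqrt2)\eta$.

Let $R$ index the $|T'|$ largest entries of $v$ outside $F$, or all of them if there are fewer. The set $(F\setminus T')\cup R$ has at most $k'$ elements, so

$$\|v_R\|^2\le\|v_{T'}\|^2+\Gamma\le16\eta^2 .$$

Every entry of $v$ outside $F\cup R$ therefore has magnitude at most $4\eta/\sqrt{|T'|}\le5\eta/\sqrt s$. Using $\langle h,v\rangle=0$, we obtain

$$1\le\langle h,z-v\rangle\le\|h\|\big(\|z-v_F\|+\|v_R\|\big)+\|h\|_1\frac{5\eta}{\sqrt s}\le\Big(\tfrac32(\sqrt2+4)+5\Big)\frac\eta r<\frac{14}{16}.$$

This is a contradiction.

Set $w^*=z/\|z\|$. By homogeneity, the left side of (A.1) is at least $\frac{64}{65}\eta^2\ge\rho^2/2340\ge(\rho/49)^2$. ∎

### A.2 Proof of Theorem 2

The first lemma produces a kernel direction with one large entry.

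**Lemma 2.** *Let $B$ be a matrix with $n$ rows and columns indexed by $J$. Let $q_j>0$ be weights with sum $Q$ and $\max_jq_j\le Q/(2n)$. There are $i\in J$ and $g\in\ker B$ such that*

$$g_i=1,\qquad\sum_{j\ne i}\frac{g_j^2}{q_j}\le\frac{2n}Q .$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the row space of $B\,\mathrm{diag}(\sqrt{q_j})$. Its trace is at most $n$, so some $i$ has $\ell:=\Pi_{ii}\le nq_i/Q\le1/2$.

The vector $\xi=e_i-\Pi e_i$ satisfies $\xi_i=1-\ell$ and $\sum_{j\ne i}\xi_j^2=\ell(1-\ell)$. Put

$$g_j=\frac{\sqrt{q_j}\,\xi_j}{\sqrt{q_i}\,(1-\ell)}.$$

Then $Bg=0$ and $g_i=1$. The weighted sum equals $\ell/(q_i(1-\ell))\le2n/Q$. ∎

For the next lemma, assume $\ln M\ge20$ and set

$$p=\tfrac14\ln M\ge5,\qquad b=e^p/d .$$

Since $N\ge k\ge e^{4p}$ and $d\ge Ne^{4p}$, we have

$$\sqrt N\ge e^{2p},\qquad b\le\frac1{8N}. \tag{A.2}$$

Define the potential

$$\Phi(h)=\sum_j\phi(h_j),\qquad\phi(x)=|x|\min\{\ln(d|x|),p\},\qquad\phi(0)=0 .$$

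Note that $-1/(ed)\le\phi(x)\le p|x|$ for all $x$, and that $\phi(x)=p|x|$ when $|x|\ge b$. The following lemma adds one spike at a controlled cost.

**Lemma 3.** *Let $h\in\mathcal V^\perp$ satisfy $\|h\|_1\ge1$ and $\Phi(h)\le\ln2+p/4$. There are $h'\in\mathcal V^\perp$, an index $i$ and a number $u\in[e^{-2p},1]$ such that:*

1. *$h'_j=h_j$ whenever $|h_j|>b$;*
2. *$|h_i|\le b<\frac78\sqrt{u/N}\le|h_i'|$;*
3. *$\|h\|_1\le\|h'\|_1\le\|h\|_1+10u/p$;*
4. *$\Phi(h')\le\Phi(h)+14u$.*

*Proof.* **Direction.** The properties of $\phi$ give

$$p\sum_{|h_j|>b}|h_j|\le\Phi(h)+1/e\le p/2 .$$

Hence the set $J=\{j:0<|h_j|\le b\}$ has mass $Q=\sum_{j\in J}|h_j|\ge1/2$.

Let $B$ consist of the columns of $X^\top$ in $J$, with the extra row $(\mathrm{sgn}\,h_j)_{j\in J}$. It has $n=N+1\le2N$ rows. By (A.2), Lemma 2 applies with $q_j=|h_j|$. Extending its output by zeros gives $i\in J$ and $g\in\mathcal V^\perp$, supported on $J$, with

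$$g_i=1,\qquad\sum_{j\in J}\mathrm{sgn}(h_j)g_j=0,\qquad\sum_{j\in J\setminus\{i\}}\frac{g_j^2}{|h_j|}\le8N. \tag{A.3}$$

**Step length.** Put $f(t)=\sum_{j\in J\setminus\{i\}}(t|g_j|-|h_j|)_+$. Termwise integration gives

$$\int_0^\infty\frac{f(t)}{t^2}\,\frac{dt}t=\sum_{j\in J\setminus\{i\}}\frac{g_j^2}{2|h_j|}\le4N .$$

The interval $[e^{-p}N^{-1/2},N^{-1/2}]$ has measure $p$ under $dt/t$. It therefore contains a point $t$ with $f(t)\le4Nt^2/p$.

Set $u=Nt^2\in[e^{-2p},1]$. By (A.2), $Nt\ge e^p\ge p$. Consequently

$$f(t)\le4u/p,\qquad t\le u/p,\qquad t\ge8b. \tag{A.4}$$

We will take $h'=h+tg$ or $h'=h-tg$. Properties 1 and 2 hold for both signs.

**Mass.** For $x\ne0$ and real $a$,

$$0\le|x+a|-|x|-\mathrm{sgn}(x)a\le2(|a|-|x|)_+ .$$

Sum this over $J$ with $x=h_j$ and $a=\pm tg_j$. The linear terms cancel by (A.3). For both signs, (A.4) then gives

$$0\le\|h'\|_1-\|h\|_1\le2f(t)+2t\le10u/p .$$

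**Potential.** Let $0<|x|\le b$. The inequality $\ln\zeta\le\zeta-1$ implies, for every real $y$,

$$\phi(y)\le|y|\big(\ln(d|x|)-1\big)+y^2/|x| .$$

Average over $y=x\pm a$. The average of $|y|$ is $|x|+(|a|-|x|)_+$, and that of $y^2$ is $x^2+a^2$. Since $\ln(d|x|)\le p$,

$$\frac{\phi(x+a)+\phi(x-a)}2\le\phi(x)+p(|a|-|x|)_++\frac{a^2}{|x|}.$$

Averaged over the two signs, the indices in $J\setminus\{i\}$ thus increase $\Phi$ by at most $pf(t)+8Nt^2\le12u$. For either sign, index $i$ increases it by at most

$$p(t+b)+1/(ed)\le2pt\le2u .$$

One of the two signs therefore satisfies property 4. ∎

*Proof of Theorem 2.* Suppose first that $\ln M<20$. Apply Lemma 2 with $B=X^\top$ and $q_j=1/d$. By Cauchy–Schwarz, the resulting $g$ has $\|g\|_1\le1+\sqrt{2N}$. Hence $\omega_k^2\ge1/(6N)$, which suffices.

Now let $\ln M\ge20$. A vertex of the polytope $\mathcal V^\perp\cap[-1,1]^d$ has at least $\dim\mathcal V^\perp\ge d/2$ entries equal to $\pm1$. Normalizing it gives $h\in\mathcal V^\perp$ with $\|h\|_1=1$ and $\|h\|_\infty\le2/d$. In particular, $\Phi(h)\le\ln2$.

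Starting from this vector, apply Lemma 3 repeatedly. Let $U$ be the sum of the values $u$ obtained so far, and stop as soon as $U\ge p/56$. Before each application, $\|h\|_1\ge1$ and

$$\Phi(h)\le\ln2+14U\le\ln2+p/4 ,$$

so the hypotheses of the lemma remain valid.

The number of steps is at most $1+pe^{2p}/56\le e^{4p}\le k$. By properties 1 and 2, the selected indices are distinct, and their entries never change after selection. At termination $U\le p/56+1$, so the final vector satisfies

$$\|\mathrm H_k(h)\|^2\ge\frac{49}{64}\cdot\frac UN\ge\frac{7p}{512N},\qquad\|h\|_1\le1+\frac{10U}p<3.2 .$$

Therefore

$$\omega_k^2\ge\frac p{750N}=\frac{\ln M}{3000N}\ge\frac{\ln(eM)}{3200N}.\qquad∎$$

### A.3 Proof of Theorem 3

**Part (a).** Here $M\ge d^\gamma$ and, taking $C\ge1$, $\varepsilon\le1$. Theorem 2 gives $\rho\ge\sqrt{\gamma/3200}\,\varepsilon$. All the vectors in question have the form (1.2), so Theorem 1(a) applies with $c=1/2800$.

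**Part (b).** Let $\delta_s$ be the largest operator norm of an $s\times s$ principal submatrix of $XX^\top/N-I$. We use the following bound (Foucart and Rauhut, 2013, Theorem 9.2). There is an absolute $C_0$ such that, for $\delta,\beta\in(0,1)$, a Gaussian design has $\delta_s\le\delta$ with probability at least $1-\beta$ whenever

$$N\ge C_0\delta^{-2}\big(s\ln(ed/s)+\ln(2/\beta)\big).$$

For large enough $C$, it follows that $\delta_{3k}\le\min\{1/4,C\varepsilon/2\}$ with probability at least $1-1/d$.

For $k$-sparse $w$, the vector $v=w+X(y-X^\top w)/N$ satisfies $v-w^*=(I-XX^\top/N)(w-w^*)$. Lemma 1 then gives

$$\|\mathrm H_k(v)-w^*\|\le2\delta_{3k}\|w-w^*\| .$$

Taking $w=0$ bounds the error of (4.1). Iterating the inequality proves the claim for primal IHT.

**Part (c).** Optimality of $\bar w$ yields

$$(1-\delta_{2k})\|\bar w-w^*\|^2\le P(\bar w)\le P(w^*)=\lambda/2 .$$

Hence $\|\bar w-w^*\|^2\le\lambda$. By Theorem 1(b), every $\alpha$ satisfies

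$$P(\bar w)-D(\alpha)\ge\frac\lambda2\big(c^2\gamma\varepsilon^2-\lambda\big)\ge\tfrac12c^2\gamma\varepsilon^2P(\bar w).$$

Finally, $P(\bar w)>0$ because $y\ne0$ and $\lambda>0$. ∎

### A.4 Proof of Theorem 4

**Part (a).** We use the test vector of Nelson et al. (2014, Theorem 10). Let $\Pi$ be the orthogonal projector onto $\mathcal V$, and put $h=w^*-\Pi w^*$.

Since $\mathbb E[w^*w^{*\top}]=I/d$, Markov's inequality gives $\|\Pi w^*\|^2\le N/(\delta d)\le1/4$ with probability at least $1-\delta$. On this event,

$$\langle h,w^*\rangle\ge\tfrac34,\qquad\|h\|\le1,\qquad\|h\|_1\le\sqrt k+\sqrt{N/\delta}\le2\sqrt{N/\delta}.$$

Let $w=\mathrm H_{k'}(v)$ and $\theta=\|v-w\|_\infty$. The claimed lower bound is at most $k\tau^2\le1/64$, so we may assume $\|w-w^*\|\le1/4$. Then

$$\tfrac34\le\langle h,w^*-v\rangle\le\tfrac14+\theta\|h\|_1 ,$$

which gives $\theta\ge2\tau$.

Every nonzero entry of $w$ has magnitude at least $\theta$. Hence $|w_j-w_j^*|\ge|w_j^*|$ whenever $|w_j^*|\le\tau$. Summing the squares proves the claim.

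**Part (b).** The design combines polynomial codes (DeVore, 2007) with multiple-choice hashing (Fotakis et al., 2005).

By Bertrand's postulate, there is a prime $q$ with $N/(16k)\le q^2\le N/(4k)$. Then $q^6\ge16q^2\ge N/k$, so $d\le q^{6a}$. Assign to the $d$ coordinates distinct polynomials over $\mathbb F_q$ of degree at most $6a$. Let $c_j\in\mathbb R^{q^2}$ be the indicator of the graph of the $j$-th polynomial, scaled to unit norm. For $i\ne j$,

$$|\langle c_i,c_j\rangle|\le6a/q\le24a\sqrt{k/N}.$$

Next, let each coordinate $j$ choose three of $4k$ buckets independently and uniformly, and call the resulting set $\mathcal B_j$. By Hall's theorem, a fixed support of size at most $k$ fails to have distinct bucket representatives with probability at most

$$\sum_{t=2}^k\binom kt\binom{4k}t\Big(\frac t{4k}\Big)^{3t}\le\sum_{t=2}^k\Big(\frac t{2k}\Big)^t\le\frac1{k^2}\sum_{t\ge2}\frac{t^2}{2^t}\le\frac6{k^2}.$$

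By averaging, we can fix the sets $\mathcal B_j$ so that the same bound holds for a uniformly random support of size $k$. It then holds for smaller uniformly random supports as well.

For each bucket $\beta$ and each $\xi\in\mathbb F_q^2$, create a sample whose $j$-th entry is $c_j(\xi)\mathbf 1[\beta\in\mathcal B_j]$. This uses $4kq^2\le N$ samples, and we set any remaining samples to zero.

Suppose the support of $w^*$ has distinct representatives $\beta(i)\in\mathcal B_i$. The vector with entries

$$v_j=\sum_{i\in\mathrm{supp}(w^*)}w_i^*\,\langle c_i,c_j\rangle\,\mathbf 1[\beta(i)\in\mathcal B_j]$$

belongs to $\mathcal V$. The term $i=j$, when present, equals $w_j^*$. At most three other terms are nonzero, because the representatives are distinct. Thus

$$\|v-w^*\|_\infty\le72a\sqrt{k/N}\,\|z\|_\infty ,$$

and Lemma 1 gives the stated bound. ∎
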